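\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKL}{\mathcal{KL}}

\title{Semiglobal practical stability of multi-input approximate\\
predictor feedback via one Gronwall estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bajraktari, Bhan,
Krstic and Shi that predictor feedback for nonlinear systems with distinct
input delays is semiglobally practically stable under uniformly accurate
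approximate predictors, such as neural operators. Once each prediction is
indexed by the time it refers to, one Gronwall estimate bounds both the
prediction errors and the distance to an exactly compensated trajectory.
No transport PDE, backstepping transformation or cascade theorem is needed.
We assume that the delay-free loop is globally asymptotically stable, that
the open and partially closed loops are strongly forward complete, and that
the approximation error is small on a ball large enough for the initial
data. The input-to-state stability hypothesis of the original theorem is
not used.
\end{abstract}

\section{Introduction}

Consider the plant
\begin{equation}\label{eq:plant}
\dot X(t)=f\bigl(X(t),U_1(t-D_1),\dots,U_m(t-D_m)\bigr)
\end{equation}
with state $X\in\mathbb R^n$, scalar inputs $U_i$ and delays
$0<D_1\le\dots\le D_m$. The map $f$ is locally Lipschitz and vanishes at the
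origin. Predictor feedback starts from a controller that works in the absence
of delays.

\begin{assumption}\label{as:gas}
The laws $\kappa_i\in C^1(\mathbb R^n;\mathbb R)$ satisfy $\kappa_i(0)=0$, and
$\dot Z=f(Z,\kappa_1(Z),\dots,\kappa_m(Z))$ is globally asymptotically stable.
That is, $|Z(t)|\le\beta_*(|Z(0)|,t)$ for some $\beta_*\in\cKL$.
\end{assumption}

At time $t$, the law $\kappa_i$ is applied to a prediction of $X(t+D_i)$.
Bekiaris-Liberis and Krstic \cite{BK} compute these predictions in $m$ stages,
each starting from the output of the one before. Bajraktari, Bhan, Krstic and
Shi replace every stage by an approximation with error $\epsilon$, and their
main result \cite[Theorem 10]{BBKS} is a semiglobal practical stability
estimate. Their argument writes the delays as transport PDEs and applies a
backstepping transformation and its inverse. It then invokes an input-to-state
stability (ISS) estimate for the transport equation, a theorem on ISS cascades,
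and three lemmas of \cite{BK} to return to the original variables.

We prove the same estimate directly, under fewer hypotheses. The proof compares
$X$ with trajectories in which some of the inputs are replaced by exact
feedback. One lemma makes this comparison, and we use it twice: over a
prediction stage, to show that the predictions are close to the true future
state, and over a window of length of order $\ln(1/\epsilon)$, to obtain
stability. We first describe the earlier work on which this draws.

\paragraph{\normalfont\itshape (a) Exact delay compensation:}
The backstepping analysis of nonlinear predictor feedback is due to Krstic
\cite{K}. For exact predictors with distinct delays, \cite[Theorem 2]{BK} also
gives a proof by estimates on solutions, without ISS. Our
Lemma~\ref{lem:nominal} is a condensed form of that argument.

\paragraph{\normalfont\itshape (b) Approximate predictors and robustness:}
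Numerical predictors are analyzed in \cite{Ka,KK}, and neural operator
predictors were introduced in \cite{BQKS}. For one delay and sampled
measurements, \cite{BQuKS} compares the prediction with the true future state,
as we do, but retains the transport PDE and the ISS hypothesis. Treating
prediction errors as measurement errors in a delay-free loop is the method of
Findeisen, Gr\"une, Pannek and Varutti \cite{FGPV}, who work in discrete time
and assume ISS with respect to those errors. Deducing practical stability from
closeness of trajectories on finite windows is also a known technique
\cite{TPA,MA}. Our induction over stages follows the usual accumulation of local
errors in an ODE solver \cite{HNW}. The contribution here is to treat the nested
stages, the stability estimate and confinement to the training region with one
comparison.

\paragraph{\normalfont\itshape (c) Notation:}
We write $[m]=\{1,\dots,m\}$, $D_0=0$ and $h_i=D_i-D_{i-1}$. The Euclidean norm
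is $|\cdot|$, and $\|(x,v)\|=\max\{|x|,|v_1|,\dots,|v_m|\}$ on
$\mathbb R^n\times\mathbb R^m$. The classes $\cK$, $\cK_\infty$ and $\cKL$ have
their usual meanings. For $0\le j<m$, the plant with its first $j$ loops closed
is
\[
g_j(x,v_{j+1},\dots,v_m)
=f\bigl(x,\kappa_1(x),\dots,\kappa_j(x),v_{j+1},\dots,v_m\bigr),
\]
so that $g_0=f$.

\section{An arrival-time view of predictors}

\subsection{The predictor operators}

\begin{definition}\label{def:P}
Let $i\in[m]$ and $Q\in\mathbb R^n$, and let $v_i,\dots,v_m$ be bounded
measurable functions on $[0,h_i)$. Set $\cP_i(Q,v_i,\dots,v_m)=Z(h_i)$, where
\[
\dot Z=g_{i-1}(Z,v_i,\dots,v_m),\qquad Z(0)=Q .
\]
\end{definition}

Assumption~\ref{as:fc} below ensures that $Z$ exists. After rescaling time,
$\cP_i$ is the endpoint value of the operator in \cite[Definition 2]{BBKS} with
horizon $h_i$. This is the only value that the controller uses. If $h_i=0$, the
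histories are empty and $\cP_i(Q)=Q$.

\subsection{Approximate predictors and the closed loop}

The approximators $\hat\cP_i$ may be neural operators or any other maps with the
following property.

\begin{assumption}\label{as:acc}
For each $i\in[m]$, the bound
\begin{equation}\label{eq:acc}
|\hat\cP_i(Q,v_i,\dots,v_m)-\cP_i(Q,v_i,\dots,v_m)|\le\epsilon
\end{equation}
holds at every argument in the domain of $\hat\cP_i$ with $|Q|\le B$ and
$|v_j(\cdot)|\le B$ for all $j\ge i$.
\end{assumption}

This is the training hypothesis of \cite[Theorem 10]{BBKS}, with
$B=\min\{\overline{\mathcal X},\overline{\mathcal U}\}$ the smaller of the
training radii for states and inputs. The domain may be restricted, for instance
to $C^1$ histories or to the compact sets of \cite[Theorem 6]{BBKS}. Nothing is
assumed about $\hat\cP_i$ beyond the radius $B$.

For $t\ge0$ the controller sets $\hat P_0(t)=X(t)$ and, for $i\in[m]$,
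\begin{equation}\label{eq:ctrl}
\hat P_i(t)=\hat\cP_i\Bigl(\hat P_{i-1}(t),
\bigl(U_j(t+D_{i-1}-D_j+\cdot)\bigr)_{j\ge i}\Bigr),
\qquad U_i(t)=\kappa_i\bigl(\hat P_i(t)\bigr).
\end{equation}
A \emph{closed-loop solution} consists of a locally absolutely continuous $X$ on
$[0,\infty)$ and locally bounded, right-continuous inputs $U_j$ on
$[-D_j,\infty)$ that satisfy \eqref{eq:plant} almost everywhere and
\eqref{eq:ctrl} for all $t\ge0$. The initial histories need not be compatible
with the feedback. As in \cite{BBKS}, the theorem estimates solutions and does
not assert their existence. Remark~\ref{rem:local} covers solutions defined only
up to a finite time.

We now index each signal by the time at which it reaches the plant:
\[
V_j(s)=U_j(s-D_j)\quad(s\ge0),\qquad Y_i(s)=\hat P_i(s-D_i)\quad(s\ge D_i).
\]
Then $Y_0=X$ and $\dot X=f(X,V)$, where $V=(V_1,\dots,V_m)$. For $s\ge D_i$,
\begin{equation}\label{eq:arrival}
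Y_i(s)=\hat\cP_i\Bigl(Y_{i-1}(s-h_i),
\bigl(V_j(s-h_i+\cdot)\bigr)_{j\ge i}\Bigr),
\qquad V_i(s)=\kappa_i\bigl(Y_i(s)\bigr).
\end{equation}
All the $Y_i(s)$ estimate the same vector $X(s)$, and they involve only the
values of $V$ before time $s$.

\section{Stability under uniformly accurate predictors}

One more hypothesis is needed, to exclude finite escape before all the controls
have arrived. It is contained in \cite[Assumptions 7 and 9]{BBKS}.

\begin{assumption}\label{as:fc}
For $0\le j<m$, the system $\dot Z=g_j(Z,\omega)$ is strongly forward complete
\cite{K}. That is, there are a smooth function $R$ and
$a_1,a_2,a_3\in\cK_\infty$ with $a_1(|x|)\le R(x)\le a_2(|x|)$ and
$\nabla R(x)\cdot g_j(x,\omega)\le R(x)+a_3(|\omega|)$.
\end{assumption}

If $|Z(0)|$ and all components of $\omega$ are bounded by $r$, integration gives
$a_1(|Z(s)|)\le e^{D_m}\bigl(a_2(r)+a_3(\sqrt m\,r)\bigr)$ for $s\le D_m$. Hence
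solutions exist, and there is one $\sigma\in\cK_\infty$ with $\sigma(r)\ge r$
such that, for all $m$ systems,
\begin{equation}\label{eq:fc}
|Z(s)|\le\sigma(r),\qquad 0\le s\le D_m .
\end{equation}
We measure the state of the plant and its actuators by
\[
\Gamma(t)=|X(t)|+\sum_{j=1}^m\ \sup_{t-D_j\le\theta\le t}|U_j(\theta)|
=|X(t)|+\sum_{j=1}^m\ \sup_{t\le s\le t+D_j}|V_j(s)| .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:gas} and \ref{as:fc} hold. There is $\beta\in\cKL$ with
$\alpha_2:=\beta(\cdot,0)\in\cK_\infty$, and for each $B>0$ there is
$\alpha_1\in\cK_\infty$, such that the following holds. If the approximators
satisfy Assumption~\ref{as:acc} and
\begin{equation}\label{eq:hyp}
0<\epsilon<\epsilon^*:=\alpha_1^{-1}(B)/m,\qquad
\Gamma(0)\le\Omega:=\alpha_2^{-1}\bigl(B-\alpha_1(m\epsilon)\bigr),
\end{equation}
then every closed-loop solution with these initial data satisfies
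\begin{equation}\label{eq:main}
\Gamma(t)\le\beta(\Gamma(0),t)+\alpha_1(m\epsilon),\qquad t\ge0 .
\end{equation}
\end{theorem}

This is \cite[Theorem 10]{BBKS} with two hypotheses omitted. ISS
\cite[Assumption 8]{BBKS} is not needed, and the Lipschitz condition on compact
sets \cite[Assumption 3]{BBKS} holds for any locally Lipschitz $f$. The
normalization $\kappa_i(0)=0$ is stated in \cite{BK} and implicit in \cite{BBKS},
since \eqref{eq:main} bounds the inputs as well as the state.

Because $\beta$ does not depend on $B$, any radius $r$ of initial data can be
covered: choose $B>\alpha_2(r)$ and then take $\epsilon$ small. The gain
$\alpha_1$ depends on $B$, as it does in \cite{BBKS}.
Section~\ref{sec:examples} shows that this cannot be avoided.

\subsection{Comparison with exactly compensated trajectories}

Fix a closed-loop solution. Its \emph{exact continuation} from a time $a\ge0$ is
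the pair $(Z,W)$ defined by
\begin{equation}\label{eq:cont}
\dot Z=f(Z,W),\qquad Z(a)=X(a),\qquad
W_j(s)=\begin{cases}
V_j(s), & a\le s<a+D_j,\\
\kappa_j(Z(s)), & s\ge a+D_j .
\end{cases}
\end{equation}
It uses up the inputs already in transit at time $a$ and then applies exact
feedback.

\begin{lemma}\label{lem:nominal}
There is $\beta_0\in\cKL$, depending only on $f$, the $\kappa_j$ and the delays,
with $\beta_0(r,0)\ge r$ and the following property. If $|X(a)|\le r$ and
$|V_j|\le r$ on $[a,a+D_j)$ for all $j$, then \eqref{eq:cont} has a solution on
$[a,\infty)$ and
\[
\|(Z(s),W(s))\|\le\beta_0(r,s-a),\qquad s\ge a .
\]
\end{lemma}

\begin{proof}
On $[a+D_{i-1},a+D_i)$ we have $\dot Z=g_{i-1}(Z,V_i,\dots,V_m)$, with inputs
bounded by $r$. Applying \eqref{eq:fc} on these $m$ intervals gives
$|Z|\le\rho(r)$ on $[a,a+D_m]$, where $\rho$ is the $m$-fold iterate of
$\sigma$. From time $a+D_m$ on, Assumption~\ref{as:gas} applies. Since
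$\beta_*(r,0)\ge r$, we obtain
\[
|Z(s)|\le\mu(r,s-a),\qquad
\mu(r,t):=\beta_*\bigl(\rho(r),\max\{0,t-D_m\}\bigr).
\]
For $s<a+D_j$ we also have $|W_j(s)|\le r\le\mu(r,s-a)$. For $s\ge a+D_j$ we have
$|W_j(s)|\le\psi(|Z(s)|)$, where
$\psi(q)=q+\max_k\max_{|x|\le q}|\kappa_k(x)|$ is of class $\cK_\infty$. Take
$\beta_0(r,t)=\psi(\mu(r,t))+re^{-t}$.
\end{proof}

Now fix $B$. Let $\ell\ge1$ be a Lipschitz constant of every $\kappa_j$ on
$\{|x|\le B\}$. Let $C>0$ be a Lipschitz constant of $f$, with respect to
$\|\cdot\|$, on $\{\|(x,v)\|\le\ell B\}$. Put $L=2\ell C$. Call a time
$T\in[0,\infty)$ \emph{admissible} if
\[
|X|\le B/2\ \text{ on }[0,T],\qquad
|V_j|\le B/2\ \text{ on }[0,T)\ \text{ for all }j .
\]

\begin{lemma}\label{lem:compare}
Let $T$ be admissible, let $0\le a\le b\le T$, and let $\delta\ge0$ satisfy
$\delta e^{L(b-a)}<B/2$. Let $\dot Z=f(Z,W)$ on $[a,b]$ with
$|Z(a)-X(a)|\le\delta$. Suppose that for each $j\in[m]$ and $s\in[a,b]$, either
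\begin{enumerate}
\item[(i)] $W_j(s)=V_j(s)$, or
\item[(ii)] $W_j(s)=\kappa_j(Z(s))$, $s\ge D_j$ and $|Y_j(s)-X(s)|\le\delta$.
\end{enumerate}
Then $|Z(b)-X(b)|\le\delta e^{L(b-a)}$, and
$|W_j(b)-V_j(b)|\le2\ell\delta e^{L(b-a)}$ for all $j$.
\end{lemma}

\begin{proof}
Put $E(s)=\max\{\delta,|Z(s)-X(s)|\}$. We have $|Z(a)|<B$. Let $c$ be the largest
time in $[a,b]$ such that $|Z|\le B$ on $[a,c]$. For $s\in[a,c]$ in case (ii),
both $Z(s)$ and $Y_j(s)$ lie in the ball of radius $B$, so
\begin{equation}\label{eq:inputs}
|W_j(s)-V_j(s)|=|\kappa_j(Z(s))-\kappa_j(Y_j(s))|\le2\ell E(s).
\end{equation}
In case (i) the left side is zero. On $[a,c)$, both $(X,V)$ and $(Z,W)$ have norm
at most $\ell B$. Hence $|\dot Z-\dot X|\le LE$ almost everywhere there, and
$E(s)\le\delta+L\int_a^sE$. Gronwall's inequality gives
$E(s)\le\delta e^{L(s-a)}<B/2$ on $[a,c]$. Thus $|Z(c)|<B$, which forces $c=b$.
The bound on $E(b)$ and \eqref{eq:inputs} give both claims.
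\end{proof}

\subsection{Stability of the closed loop}

The first use of Lemma~\ref{lem:compare} bounds the prediction errors. Stage $i$
substitutes exact feedback only for the inputs $j<i$, so we can argue by
induction on $i$.

\begin{lemma}\label{lem:error}
Let Assumption~\ref{as:acc} hold, let $T$ be admissible, and let
$m\epsilon e^{LD_m}<B/2$. Then, for $0\le i\le m$,
\[
|Y_i(s)-X(s)|\le i\epsilon e^{LD_i},\qquad D_i\le s\le T .
\]
\end{lemma}

\begin{proof}
The claim holds for $Y_0=X$. Assume it for all indices below $i$, fix
$s\in[D_i,T]$, and put $a=s-h_i$ and $\delta=(i-1)\epsilon e^{LD_{i-1}}$. Since
$a\ge D_{i-1}$, we have $|Y_j-X|\le\delta$ on $[a,s]$ for all $j<i$. Let $Z$
solve
\[
\dot Z=g_{i-1}(Z,V_i,\dots,V_m),\qquad Z(a)=Y_{i-1}(a).
\]
Now $|Y_{i-1}(a)|\le B/2+\delta\le B$, and $|V_j|\le B/2$ on $[a,s)$. So
\eqref{eq:acc} applies to \eqref{eq:arrival} and gives
$|Y_i(s)-Z(s)|\le\epsilon$. Lemma~\ref{lem:compare}, with (i) for $j\ge i$ and
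(ii) for $j<i$, gives
$|Z(s)-X(s)|\le\delta e^{Lh_i}=(i-1)\epsilon e^{LD_i}$. Add the two bounds.
\end{proof}

The second use is on a window long enough for the exact continuation to decay,
but short enough for the error to stay small.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eta>0$ define
\[
\tau(\eta)=D_m+\frac1{2L}\ln\Bigl(1+\frac1\eta\Bigr),\qquad
\alpha_0(\eta)=\beta_0\bigl(B,\tau(\eta)\bigr)
+2\ell e^{2LD_m}\sqrt{\eta+\eta^2},
\]
and set $\alpha_0(0)=0$. The function $\tau$ is decreasing and tends to infinity
as $\eta\to0$, so $\alpha_0\in\cK_\infty$. Take
\[
\beta=(m+2)\beta_0,\qquad \alpha_1=(m+2)\alpha_0 .
\]
Then \eqref{eq:hyp} gives
\begin{equation}\label{eq:margin}
\beta_0(\Gamma(0),0)+\alpha_0(m\epsilon)\le B/(m+2)\le B/3 .
\end{equation}
Write $\tau=\tau(m\epsilon)$ and $\delta=m\epsilon e^{LD_m}$. The choice of
$\tau$ gives
\begin{equation}\label{eq:alpha}
\alpha_0(m\epsilon)=\beta_0(B,\tau)+2\ell\delta e^{L\tau}.
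\end{equation}
In particular $\delta\le\delta e^{L\tau}\le B/6$, which meets the smallness
conditions of Lemma~\ref{lem:error} and, on intervals of length at most $\tau$,
of Lemma~\ref{lem:compare}.

Put $N(s)=\|(X(s),V(s))\|$. Let $T$ be admissible, and let $(Z,W)$ be the exact
continuation from $a=\max\{0,T-\tau\}$. By Lemma~\ref{lem:error},
$|Y_j-X|\le\delta$ on $[D_j,T]$. Hence Lemma~\ref{lem:compare} applies on $[a,T]$
and gives
\[
N(T)\le\|(Z(T),W(T))\|+2\ell\delta e^{L\tau}.
\]
If $a=0$, Lemma~\ref{lem:nominal} bounds the first term by
$\beta_0(\Gamma(0),T)$. If $a>0$, then $T-a=\tau\ge D_m$, so each $[a,a+D_j)$
lies in $[0,T)$, and the same lemma gives the bound $\beta_0(B,\tau)$. In both
cases, by \eqref{eq:alpha} and \eqref{eq:margin},
\begin{equation}\label{eq:N}
N(T)\le\beta_0(\Gamma(0),T)+\alpha_0(m\epsilon)\le B/3 .
\end{equation}

Suppose that $N$ exceeds $B/2$ somewhere, and let $T=\inf\{s\ge0:N(s)>B/2\}$.
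This time is admissible, because $X$ is continuous and
$|X(0)|\le\Gamma(0)\le B/3$. Right-continuity gives $N(T)\ge B/2$, contradicting
\eqref{eq:N}. So every $T\ge0$ is admissible, and \eqref{eq:N} yields
\[
\Gamma(t)\le(m+1)\sup_{T\ge t}N(T)
\le\beta(\Gamma(0),t)+\alpha_1(m\epsilon).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:local}
Under \eqref{eq:hyp}, a solution defined only for $t<t^*<\infty$ also obeys
\eqref{eq:main}, and so cannot blow up. Fix $t_0\in(0,t^*)$, replace $(X,V)$ on
$[t_0,\infty)$ by the exact continuation from $t_0$, and set
$\hat P_i(t)=Z(t+D_i)$ for $t\ge t_0$. Every stage then has zero error for
$t\ge t_0$, while \eqref{eq:ctrl} and $\Gamma(t)$ are unchanged for $t<t_0$. The
proof uses the approximators only through the error bound \eqref{eq:acc} along
the solution, so it gives \eqref{eq:main} for $t<t_0$.
\end{remark}

\section{Two examples}\label{sec:examples}

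Neither example is needed for the proof. Both satisfy all the hypotheses that
\cite{BBKS} places on the plant and the feedback laws.

\paragraph{\normalfont\itshape (a) Errors pass between channels:}
Take $\dot X=U_1(t-D_1)+U_2(t-D_2)$ with $D_1<D_2$ and
$\kappa_1(x)=\kappa_2(x)=-x$. Let $\hat\cP_1=\cP_1+\epsilon$ and
$\hat\cP_2=\cP_2$. Then $V_1(s)=-X(s)-\epsilon$ for $s\ge D_1$. The exact second
predictor $p_2(x,t)$ of \cite{BBKS} solves $\partial_xp_2=-p_2+V_2(t+x)$ with
$p_2(D_1,t)=X(t+D_1)$, and therefore
\[
p_2(x,t)=X(t+x)+\epsilon\bigl(1-e^{-(x-D_1)}\bigr),\qquad D_1\le x\le D_2 .
\]
Thus even an exact predictor misses the future state when an earlier channel is
inexact. On $(D_1,D_2)$, the backstepping variable $w_2=V_2(t+x)+p_2$ satisfies
$\partial_tw_2-\partial_xw_2=-\epsilon e^{-(x-D_1)}$. This source term is absent
from the target system in \cite[Lemma 11]{BBKS}, and a backstepping proof would
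have to estimate it as well. In our proof, case (ii) of
Lemma~\ref{lem:compare} accounts for it.

\paragraph{\normalfont\itshape (b) The gain must depend on $B$:}
Take $m=1$, $\dot X=-X\sin^2X+U(t-D)$ and $\kappa(x)=-x\cos^2x$.
Assumption~\ref{as:fc} holds with $R=x^2/2$, and the delay-free loop with
actuator error $\omega$ is $\dot X=-X+\omega$, which is ISS. The approximator
$\hat\cP_1=\cP_1+\pi/2$ has error below $\epsilon=2$ everywhere. Yet
$X\equiv k\pi$, $U\equiv0$ is a closed-loop solution for every positive integer
$k$. If one pair $(\beta,\alpha_1)$ served for all $B$, then taking $B$ large and
$t\to\infty$ would give $k\pi\le\alpha_1(2)$ for every $k$, which is impossible.

\section{Conclusion and Future Work}

The semiglobal practical stability estimate of \cite{BBKS} follows from global
asymptotic stability of the delay-free loop, strong forward completeness and
uniform accuracy on a ball, by two applications of one comparison lemma. The same
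argument shows that the approximators are never evaluated beyond their training
radius. It would be useful to extend it to time-varying feedback laws, such as
the unicycle controller simulated in \cite{BBKS}, and to time-varying delays,
where the order of the channels may change.

\end{document}
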